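# Optimal Sketches for Learning over Private Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a model be trained on the join of two datasets when one of them is available only as a published, differentially private sketch? Cook, Shyani and Mishra introduced this problem and gave a first error bound. This paper finds the optimal one. Suppose a sender with $N$ rows and $k$ labels publishes $B$ bits under $\varepsilon$-differential privacy, with $\varepsilon\le1$. A receiver with $m$ rows, $n$ of which join, optimizes over a class of dimension $d$ with failure probability $\delta$. The best possible excess loss is

$$\Theta\left(\min\left\{n,\ \sqrt{km\left(d+\ln\frac1\delta\right)\left(\frac1{\varepsilon^2}+\frac NB\right)}\right\}\right).$$

A single sketch attains this for all receivers, and the lower bound holds for every non-interactive protocol. We also characterize the error for larger $\varepsilon$. One consequence is that privacy and a size limit together can cost polynomially more than either does alone.

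## 1 Introduction

An organization publishes a private sketch of a labelled dataset keyed by personal identifiers. Another organization later joins the sketch with its own features and trains a classifier. How many more mistakes must this classifier make than one trained on the true join? How large does the sketch have to be?

**The Repository Setting.** The model is due to Cook, Shyani and Mishra [6]. A *sender* S holds a dataset $D_S$ of identities with labels in $\{1..k\}$, and uploads one message to a repository. A *receiver* R holds a dataset $D_R$ of identities with features, and has a class $\mathcal F$ of loss functions. R would like to minimize

$$L_f=\sum_{(\mathtt{id},x,y)\in D_R\bowtie D_S}f(x,y)$$

over $f\in\mathcal F$, but does not know which of its rows take part in the join. The *excess* of R's output $\hat f$ is $L_{\hat f}-\min_{f\in\mathcal F}L_f$. The main theorem of [6] (Theorem 6.4 there) bounds the excess of a protocol based on the private count sketch. That paper gives no lower bound.

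**Problem statement.** A *$B$-bit protocol* has a public random seed, independent of the data, and a message in $\{0,1\}^B$ from S. The seed holds the hash functions and is not counted in $B$. The seed and message together must be differentially private on all datasets, whatever their size.

**Problem 1.1.** *Fix positive integers $N,m,n,k,d,B$ with $n\le\min\{m,N\}$ and $k\ge2$. Fix $\varepsilon\in(0,\infty]$ and $\delta\in(0,1/10]$. Find the infimum $\Delta^*$ of the values $\Delta$ for which some $\varepsilon$-differentially private $B$-bit protocol guarantees $\Pr[\mathrm{excess}>\Delta]\le\delta$ whenever*

$$|D_S|\le N,\qquad |D_R|\le m,\qquad |D_R\bowtie D_S|\le n,$$

*and $\mathcal F$ is a class of $[0,1]$-valued functions with pseudo-dimension at most $d$.*

**Contributions.** (1) **Method.** We give a sketch whose error bound (Thm. 5.1) removes three losses from the bound in [6]: the $\log n$ multiplying $d$, the penalty for collisions among R's rows, and the penalty for S's unmatched rows that persists even with a large sketch. For a perfect join and constant $\varepsilon$, $d$, $\delta$ and excess error rate, the required size drops from at least order $n^{1/3}$ buckets to $O(1)$ bits. (2) **Optimality.** We prove a matching lower bound for all protocols, even approximately private ones. This yields the main result, Thm. 6.2, which determines $\Delta^*$ up to a constant factor. The exception is when both $\varepsilon$ and $B/N$ are large. There we obtain a characterization at constant confidence, with a further constant factor in $B$. (3) **A correction.** The lower bound shows that the dependence on small $\varepsilon$ stated in [6, Thm. 6.4] cannot be achieved by any protocol (§7).

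## 2 Related Work

**Private Sketches.** The closest work is [6]. We keep its reduction to weighted optimization, and its observation that a score need only be proportional to $L_f$. Private versions of the count sketch [3] have also been analyzed for point queries [15] and join sizes [13]. Patel, Persiano, Seo and Yeo [16] represent a set privately by a solution of a random linear system, and prove error and space bounds for membership queries. Appendix D adapts their construction. Bounds for individual queries do not determine the error of optimizing a sum over many identities.

**Set Intersection.** Keeping short fingerprints of a coordinated sample is the idea behind $b$-bit minwise hashing [10]. Pagh, Stöckel and Woodruff [14] study the optimal size of non-private summaries for intersection size. We use such fingerprints when $\varepsilon>1$.

**Local DP.** Tight rates are known for convex optimization with locally private labels [5], where membership in the dataset is public. For local mean and frequency estimation, Chen, Kairouz and Özgür [4] show that the more stringent of the privacy and communication constraints determines the error. Private joins behave differently.

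**Vertically Partitioned Data.** McGregor et al. [11] prove that two-party private inner products of $n$-bit vectors have error $\tilde\Omega(\sqrt n)$. Auddy, Cai and Chakraborty [2] find minimax rates, up to logarithms, for private regression on vertically split data. In both, the records are already aligned and both parties require privacy.

**Information Inequalities.** Our lower bound uses the chain-rule method from inference under communication constraints [1, 8], and the contraction caused by bounded likelihood ratios [7]. What is specific to joins is a hard distribution on which privacy reduces the value of each transmitted bit. Using a small failure probability to ask many questions of one message is an idea from Jayram and Woodruff [9].

## 3 Preliminaries

**Notation.** The letters $c,C$ and all asymptotic notation refer to positive absolute constants. Products of vectors are coordinatewise, and $\xi$ is a vector of independent uniform signs, independent of everything else. Put $M=km$.

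**Datasets.** The identity universe $\mathcal U$ is finite, and the lower bounds assume $|\mathcal U|\ge Nm$. An identity occurs at most once in each dataset.

**Joins.** A *key* is a pair $u=(\mathtt{id},y)\in\mathcal U\times\{1..k\}$, so $D_S$ is a set of keys. R's *candidate keys* form the set $K=\mathrm{ids}(D_R)\times\{1..k\}$, of size at most $M$. The join corresponds to $J=K\cap D_S$. For $u=(\mathtt{id},y)\in K$ write $f(u)=f(D_R[\mathtt{id}],y)$, so that $L_f=\sum_{u\in J}f(u)$.

**Function classes.** The pseudo-dimension of $\mathcal F$ is the VC dimension of the subgraphs of its members. For the error functions of a class of binary classifiers, it equals the VC dimension of the classifiers. As in [6], minima over $\mathcal F$ are assumed to be attained.

**Differential Privacy.** A mechanism is $(\varepsilon,\gamma)$-differentially private if its output laws $P,P'$ on any two datasets that differ by adding or removing a row satisfy $P(E)\le e^\varepsilon P'(E)+\gamma$ for every event $E$. It is $\varepsilon$-differentially private if $\gamma=0$. The value $\varepsilon=\infty$ means no privacy requirement.

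## 4 Method Overview

### 4.1 Intuition and alternative approaches

**Divide by the collision count.** The receiver in [6] scales down candidate keys that share a bucket. This weakens the signal when $D_R$ is large. It is also unnecessary, because colliding keys have independent random signs.

**Give each row a bucket.** Privacy already requires noise of order $1/\varepsilon$ in a bucket. About $1/\varepsilon^2$ random signs can share the bucket before they add comparable noise, so far fewer buckets suffice.

**Solution: Private votes.** Each bucket publishes one sign, chosen by a private vote among its keys. Any privacy budget beyond $1$ is spent on a second vote, which selects a short tag. The tag lets R discard most keys outside the join. If bits are scarce, the parties work with a common random sample of the keys.

### 4.2 Protocol

S uses the public size bound $N$, the bit budget $B$, and a finite parameter $t\in(0,\varepsilon]$.

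---

**Algorithm 1** `Sender`

1. Set $\alpha=\min\{1,t\}$ and $\Gamma=\lceil\alpha^{-2}\rceil$. Let $q$ be the largest power of two that is at most $e^{t-\alpha}$. Set
$$b=\left\lfloor\frac B{1+\log_2q}\right\rfloor,\qquad p=\min\left\{1,\frac{b\Gamma}{16N}\right\}.$$
2. The seed gives each key $u$ a uniform sign $s(u)$, a uniform tag $g(u)\in\{1..q\}$, and a bucket $h(u)$. With probability $p$ the key is *sampled* and $h(u)$ is uniform in $\{1..b\}$. Otherwise $h(u)=\bot$. All these values are independent.
3. For each bucket $a$, let $D_a=\{u\in D_S:h(u)=a\}$. Independently draw $\sigma_a\in\{\pm1\}$ and $\tau_a\in\{1..q\}$ with
$$\Pr[\sigma_a=z]\propto e^{\alpha|\{u\in D_a:\,s(u)=z\}|},\qquad \Pr[\tau_a=z]\propto e^{(t-\alpha)|\{u\in D_a:\,g(u)=z\}|}.$$
4. Publish $(\sigma_a,\tau_a)_{a=1}^b$.

---

The message fits in $B$ bits. Both votes are instances of the exponential mechanism [12].

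**Proposition 4.1.** *For every value of the seed, Algorithm 1 is $t$-differentially private.*

*Proof.* Adding a row affects at most one bucket. In its sign vote, every weight and the normalizing sum grow by factors in $[1,e^\alpha]$. Each probability therefore changes by a factor in $[e^{-\alpha},e^\alpha]$. The same holds for the tag vote with $t-\alpha$ in place of $\alpha$. ∎

## 5 Optimization

### 5.1 Performing the optimization

R makes one pass over its candidate keys and one call to a weighted optimizer. All weights lie in $\{-1,0,1\}$.

---

**Algorithm 2** `ReceiverOptimize`

1. For each $u\in K$, set $W_u=s(u)\sigma_{h(u)}$ if $u$ is sampled and $g(u)=\tau_{h(u)}$. Otherwise set $W_u=0$.
2. Return $\hat f\in\arg\min_{f\in\mathcal F}\sum_{u\in K}W_uf(u)$.

---

### 5.2 Analysis

**Theorem 5.1.** *Let*

$$V_t=(n+Me^{-t})\max\left\{1,\ \frac1{t^2},\ \frac{(1+t)N}B\right\}.$$

*For all datasets and classes allowed in Problem 1.1, and all $\Delta>0$, Algorithms 1 and 2 satisfy*

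$$\Pr[\mathrm{excess}>\Delta]\le\exp\left(Cd-\frac{c\Delta^2}{V_t}\right).$$

The proof is in Appendix B.

## 6 Optimality

Longer tags stop improving Thm. 5.1 once $Me^{-t}$ falls below $n$. This motivates the following quantities.

**Definition 6.1.** Let $\ell_0=\ln(eM/n)$ and $\ell=\min\{\varepsilon,\ell_0\}$. The *noise level* is

$$V=Me^{-\ell}\max\left\{1,\ \frac1{\ell^2},\ \frac{(1+\ell)N}B\right\}.$$

**Theorem 6.2 (Main theorem).** *There are absolute constants $c_0,n_0>0$ such that the following holds for $n\ge n_0$.*

*(i) If $\varepsilon\le\ell_0$ or $B\le c_0N\ell_0$, then for every $\delta\le1/10$,*

$$\Delta^*=\Theta\left(\min\left\{n,\sqrt{V\left(d+\ln(1/\delta)\right)}\right\}\right).$$

*The upper bound is attained by Algorithms 1 and 2 with $t=\ell$.*

*(ii) Otherwise, let $\nu(a)=M\exp(-\min\{\varepsilon,aB/N\})$ and $F(x)=\min\{x,\sqrt{dx}\}$. For $\delta=1/10$,*

$$c\,F(\nu(1/c_0))-1\ \le\ \Delta^*\ \le\ C\,F(\nu(1/5)).$$

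*Both lower bounds also hold for $(\varepsilon,\gamma)$-private protocols with $\gamma\le1/(100n)$. For $k=2$, they hold for binary classification with VC dimension at most $d$.*

Appendix C proves part (i) and Appendix D proves part (ii). Since $\ell_0>1$, part (i) always covers $\varepsilon\le1$.

**Corollary 6.3.** *For $\varepsilon\le1$ and $n\ge n_0$,*

$$\Delta^*=\Theta\left(\min\left\{n,\ \sqrt{km\left(d+\ln\frac1\delta\right)\left(\frac1{\varepsilon^2}+\frac NB\right)}\right\}\right).$$

*The sketch that attains this does not depend on $m$, $n$, $d$, $\delta$ or $\mathcal F$.*

So $\lceil\varepsilon^2N\rceil$ bits give the best error available at any size, up to a constant. Order $\varepsilon^2N$ bits are also necessary for this whenever that error is $o(n)$.

The two constraints can compound. Take $k=2$, $d=1$, $\delta=1/10$, $N=n$ and $m=n^{4/3}$. Thm. 6.2(i) gives:

| Constraint | Optimal excess |
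|---|---|
| $\varepsilon=1$, any $B\ge N$ | $\Theta(n^{2/3})$ |
| No privacy, $B=n^{2/3}$ | $\Theta(n^{2/3}\sqrt{\log n})$ |
| $\varepsilon=1$, $B=n^{2/3}$ | $\Theta(n^{5/6})$ |

## 7 Comparison with the earlier bound

Let $k=2$ and let $N,m,n$ be the exact sizes. With $b$ buckets, Theorem 6.4 of [6] states

$$\Pr[\mathrm{excess}>\Delta]\le\exp\left(-\Omega\left(\frac{W_RW_S\,\Delta^2}{m+N-n}-d\log n\right)\right),\tag{1}$$

where $W_R=\Theta(\min\{1,b/m\})$ and $W_S=\Theta(\min\{1,\varepsilon,\sqrt{b/N}\})$. Thm. 5.1, with $B=b$ and $t=\min\{1,\varepsilon\}$, gives

$$\Pr[\mathrm{excess}>\Delta]\le\exp\left(Cd-\frac{cW_S^2\,\Delta^2}m\right).\tag{2}$$

**Constant $\varepsilon$.** Up to constants, the coefficient of $\Delta^2$ in (2) is never smaller than that in (1). It is larger by a factor $\Omega(\sqrt{N/b})$ when $b\le N$. The $\log n$ also disappears. For $m=N=n$ and $\Delta=\mu n$, bound (1) is informative only when $b=\Omega(n^{1/3})$. Bound (2) needs $O(d/\mu^2)$ bits, provided $n\ge Cd/\mu^2$.

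**Small $\varepsilon$.** Here (1) is incorrect as stated. Consider datasets of size at most $n$, with $\varepsilon=n^{-1/4}$, $d=1$ and $b=200n$. The receiver in [6] uses only a clipped sketch, which fits in $2b$ bits. So (1) would give $\Delta^*=O(n^{5/8}\sqrt{\log n})$, while Cor. 6.3 gives $\Delta^*=\Theta(n^{3/4})$.

A square is lost in the last display of the proof of [6, Lemma D.3], where a lower bound on $\beta$ is substituted for $\beta^2$. Restoring it changes $W_RW_S$ to $(W_RW_S)^2$. Bound (2) improves on that corrected coefficient by a factor of order $(m+N-n)/(mW_R^2)$, for every $\varepsilon$.

**Future Work.** We have not found the dependence on $\delta$ in Thm. 6.2(ii). When $\varepsilon>\ell_0$, the choice $t=\ell_0$ requires S to anticipate the ratio $M/n$, and we do not determine the cost of not knowing it. Like [6, Thm. 6.4], our upper bounds use fully random hash functions. We have not optimized constants or run experiments.

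# Appendices

## A Some Useful Definitions and Theorems

### A.1 Measuring the error of a weight vector

For $a\in\mathbf R^K$ define the seminorm $\|a\|_{\mathcal F}=\sup_{f\in\mathcal F}|\sum_ua_uf(u)|$. Suppose $\hat f$ minimizes $\sum_uW_uf(u)$. Comparing it with a true minimizer gives, for every $\beta\ge0$,

$$\beta\cdot\mathrm{excess}\le2\|W-\beta\mathbf 1_J\|_{\mathcal F}.\tag{3}$$

We use the standard Rademacher bound for classes of pseudo-dimension at most $d$ [17, Cor. 2.2.8 and Thm. 2.6.7]. It says that $\mathbf E\|\xi\mathbf 1_A\|_{\mathcal F}\le C_0\sqrt{d|A|}$ for every $A\subseteq K$, where $C_0$ is an absolute constant.

**Lemma A.1.** *If $a\in[-1,1]^K$ is supported on $A$, then for $\lambda\ge0$,*

$$\mathbf Ee^{\lambda\|\xi a\|_{\mathcal F}}\le\exp\left(C_0^2d/2+\lambda^2|A|\right).$$

*Proof.* The left side is convex in $a$, so it is largest at a vertex of $[-1,1]^A$. By symmetry we may take $a=\mathbf 1_A$. Changing one sign changes the seminorm by at most $2$. The moment-generating form of McDiarmid's inequality bounds the expectation by $\exp(\lambda C_0\sqrt{d|A|}+\lambda^2|A|/2)$. Now use $xy\le(x^2+y^2)/2$. ∎

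### A.2 Symmetrization

Let $\Psi$ be convex. For independent bounded random vectors $Z_a$ and independent uniform signs $\eta_a$, the usual symmetrization inequality is

$$\mathbf E\Psi\Big(\sum_a(Z_a-\mathbf EZ_a)\Big)\le\mathbf E\Psi\Big(2\sum_a\eta_aZ_a\Big).\tag{4}$$

We also need a version for exchangeable coordinates.

**Lemma A.2.** *Let $Y\in[0,1]^J$ be exchangeable, and let $\bar Y$ be the average of its coordinates. Then $\mathbf E\Psi(Y-\bar Y\mathbf 1_J)\le\mathbf E\Psi(4\xi Y)$.*

*Proof.* Draw an involution $\pi$ of $J$, independently of $Y$. If $|J|$ is odd, choose uniformly among involutions with exactly one fixed point. If $|J|$ is even, take the identity with probability $1/|J|$ and a uniform perfect matching otherwise. In both cases each $\pi(u)$ is uniform on $J$. By Jensen's inequality it suffices to bound $\mathbf E\Psi(Y-Y\circ\pi)$ for fixed $\pi$.

Split the non-fixed points into $J_1$ and $J_2$, each containing one element of every pair. Swapping the pairs independently at random preserves the law of $Y$. Hence $(Y-Y\circ\pi)\mathbf 1_{J_i}$ has the same law as $\xi(Y-Y\circ\pi)\mathbf 1_{J_i}$. Also, $-\xi(Y\circ\pi)$ has the same law as $\xi Y$. Two uses of convexity give

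$$\mathbf E\Psi(Y-Y\circ\pi)\le\frac12\sum_{i=1}^2\mathbf E\Psi\big(2\xi(Y-Y\circ\pi)\mathbf 1_{J_i}\big)\le\frac12\sum_{i=1}^2\mathbf E\Psi(4\xi Y\mathbf 1_{J_i}).$$

Jensen's inequality over the signs outside $J_i$ bounds each of the last expectations by $\mathbf E\Psi(4\xi Y)$. ∎

## B Optimization: Proof of Theorem 5.1

The algorithms do not use $n$, and $V_t$ increases with $n$, so we may take $n=|J|$. The excess is at most $n$, so assume $\Delta\le n$. If $b=0$, then $B<1+\log_2q\le2(1+t)$. In that case $V_t\ge n^2/2$ and the claimed bound is trivial. So assume $b\ge1$.

Define

$$Y=\mathbf E[W\mid h],\qquad \bar Y=\frac1n\sum_{u\in J}Y_u,\qquad v=p(n+M/q).$$

For $u\in K\setminus J$, the sign $s(u)$ is independent of the message, so $Y_u=0$. The proof rests on two lemmas.

**Lemma B.1 (Signal).** *Always $Y\in[0,1]^K$. For an absolute constant $c_1\in(0,1]$,*

$$\Pr[\bar Y<c_1\alpha p]\le3e^{-pn/64}.$$

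**Lemma B.2 (Noise).** *For $0\le\lambda\le1/8$,*

$$\mathbf E\exp\big(\lambda\|W-\bar Y\mathbf 1_J\|_{\mathcal F}\big)\le\exp\left(C_0^2d/2+128\lambda^2v\right).$$

*Proof of Thm. 5.1 from the lemmas.* Put $x=c_1\alpha p\Delta/2$, so that $x\le pn\le v$. If $\bar Y\ge c_1\alpha p$ and the excess is greater than $\Delta$, then (3) gives $\|W-\bar Y\mathbf 1_J\|_{\mathcal F}>x$. Apply Markov's inequality with $\lambda=x/(256v)$. Since $x^2/v\le pn$,

$$\Pr[\mathrm{excess}>\Delta]\le3e^{-pn/64}+e^{C_0^2d/2-x^2/(512v)}\le4e^{C_0^2d/2-x^2/(512v)}.$$

We have $1/q\le2e^{1-t}$, $b\ge B/(4(1+t))$ and $\Gamma\alpha^2\ge1$. Therefore

$$\frac{x^2}v=\frac{c_1^2\alpha^2p\,\Delta^2}{4(n+M/q)}\ge\frac{c_1^2\Delta^2}{4(n+M/q)}\min\left\{\alpha^2,\frac b{16N}\right\}\ge\frac{c\Delta^2}{V_t}.\qquad∎$$

### B.1 Proof of Lemma B.1

**One bucket.** Suppose $u\in J$ lies in a bucket $a$ with $|D_a|=j$. Given $h$, the signs and their vote are independent of the tags and their vote. Thus

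$$Y_u=\mathbf E[s(u)\sigma_a\mid h]\cdot\Pr[\tau_a=g(u)\mid h].$$

Let $\Sigma$ be a sum of $j-1$ independent uniform signs. The first factor equals

$$\mathbf E\tanh\frac{\alpha(\Sigma+1)}2=\frac12\,\mathbf E\left[\tanh\frac{\alpha(\Sigma+1)}2-\tanh\frac{\alpha(\Sigma-1)}2\right].$$

The bracket is nonnegative, so $Y_u\in[0,1]$.

Now suppose $j\le2\Gamma$, which implies $j\le4/\alpha^2$. Chebyshev's inequality gives $|\alpha\Sigma|\le4$ with probability at least $3/4$. On that event the bracket is at least $\alpha/\cosh^2(5/2)$.

The second factor is $1$ if $q=1$. If $q>1$, then $\Gamma=1$ and $j\le2$. The tag $g(u)$ has weight at least $e^{t-\alpha}$, and the other tags have total weight at most $e^{t-\alpha}+q\le2e^{t-\alpha}$. So the second factor is at least $1/3$.

Hence $Y_u\ge c\alpha$ whenever $j\le2\Gamma$.

**Many keys lie in such buckets.** By Chernoff bounds, except with probability $e^{-pN/3}+e^{-pn/8}$, at most $2pN$ keys of $D_S$ are sampled and $n'\ge pn/2$ keys of $J$ are sampled. Condition on such a sample.

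Place the sampled keys of $D_S$ into buckets one at a time, with the keys of $J$ last. Call a key of $J$ *late* if its bucket already holds at least $\Gamma$ keys. At any time at most $2pN/\Gamma\le b/8$ buckets are that full. The number of late keys is therefore dominated by $\mathrm{Binom}(n',1/8)$. By Hoeffding's inequality it exceeds $n'/4$ with probability at most $e^{-n'/32}$.

Consider a bucket whose final load exceeds $2\Gamma$. If it has a key of $J$ that is not late, then all keys after its first $\Gamma$ belong to $J$ and are late. Either way, at least half of its keys from $J$ are late.

So if at most $n'/4$ keys are late, at least $n'/2\ge pn/4$ keys of $J$ lie in buckets of load at most $2\Gamma$. This gives $\bar Y\ge c\alpha p/4$. The three failure probabilities sum to at most $3e^{-pn/64}$. ∎

### B.2 Proof of Lemma B.2

Let $I_u=|W_u|$. Let $A$ consist of the sampled keys of $J$ together with the keys $u\in K\setminus J$ that have $I_u=1$. Both $I$ and $Y$ are supported on $A$.

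Condition on the message and on all hash values of keys in $D_S$. The indicators $I_u$ for $u\in K\setminus J$ are then independent, each with mean $p/q$. So $|A|$ is a sum of independent Bernoulli variables with total mean at most $v$. For $0\le\lambda\le1$, this gives $\mathbf Ee^{\lambda^2|A|}\le e^{2\lambda^2v}$. By Lemma A.1,

$$\max\left\{\mathbf Ee^{\lambda\|\xi I\|_{\mathcal F}},\ \mathbf Ee^{\lambda\|\xi Y\|_{\mathcal F}}\right\}\le\exp\left(C_0^2d/2+2\lambda^2v\right)\qquad(0\le\lambda\le1).\tag{5}$$

Given $h$, the restrictions of $W$ to different buckets are independent. Apply (4) with one sign $\eta_a$ per bucket. The symmetrized weight of a sampled key is $s(u)\,\eta_{h(u)}\sigma_{h(u)}\,I_u$.

The products $\eta_a\sigma_a$ are uniform signs independent of $(s,h,g,\tau)$. Moreover, $s$ is independent of $(h,g,\tau)$, which determines $I$. So the symmetrized vector has exactly the law of $\xi I$, however many keys collide. For every convex $\Psi$ we obtain

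$$\mathbf E\Psi(W-Y)\le\mathbf E\Psi(2\xi I).$$

The values $h(u)$ are i.i.d., and for a sampled key $u\in J$ the value $Y_u$ depends only on the load of its bucket. Hence $(Y_u)_{u\in J}$ is exchangeable, and Lemma A.2 applies. By convexity,

$$\begin{aligned}\mathbf Ee^{\lambda\|W-\bar Y\mathbf 1_J\|_{\mathcal F}}&\le\tfrac12\mathbf Ee^{2\lambda\|W-Y\|_{\mathcal F}}+\tfrac12\mathbf Ee^{2\lambda\|Y-\bar Y\mathbf 1_J\|_{\mathcal F}}\\&\le\tfrac12\mathbf Ee^{4\lambda\|\xi I\|_{\mathcal F}}+\tfrac12\mathbf Ee^{8\lambda\|\xi Y\|_{\mathcal F}}.\end{aligned}$$

The lemma follows from (5). ∎

## C Optimality: Proof of Theorem 6.2(i)

All the lower bounds come from the next statement.

**Proposition C.1.** *Suppose $n\ge640$ and $V\ge10^6n$. Then*

$$\Delta^*\ge c\min\left\{n,\sqrt{V(d+\ln(1/\delta))}\right\}.$$

*This holds even for $(\varepsilon,\gamma)$-private protocols with $\gamma\le1/(100n)$, and for binary classification when $k=2$.*

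*Proof of Thm. 6.2(i) from Prop. C.1.* Note that $Me^{-\ell}\ge n/e$. So $V_\ell\le(1+e)V$, and the upper bound follows from Thm. 5.1 and the trivial bound $\Delta^*\le n$.

Set $c_0=10^{-6}/e$ and $n_0=640/c_0$. The value $\Delta^*$ is nondecreasing in $n$.

If $\varepsilon\le\ell_0$, replace $n$ by $n'=\lfloor c_0n\rfloor$. This leaves $\ell$ and $V$ unchanged, and $V\ge n/e\ge10^6n'$. So Prop. C.1 applies to $n'$.

If $\varepsilon>\ell_0$ and $B\le c_0N\ell_0$, then $V\ge(n/e)\ell_0N/B\ge10^6n$, and it applies directly. ∎

### C.1 The hard distribution

Fix $\rho\in(0,1]$ and a code $\Theta\subseteq\{\pm1\}^n$ with pairwise Hamming distances at least $n/4$. A greedy choice gives such a code of any size up to $e^{n/8}$.

Take $N$ disjoint *blocks* of $\lfloor m/n\rfloor$ identities. Name $2\lfloor k/2\rfloor$ of the labels by pairs $(l,s)$, with $1\le l\le\lfloor k/2\rfloor$ and $s=\pm1$. A *coordinate* of a block is a pair $(\mathtt{id},l)$. Each block has $G=\lfloor m/n\rfloor\lfloor k/2\rfloor$ coordinates, and

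$$\frac M{6n}\le G\le\frac M{2n}.\tag{6}$$

**The sender.** Independently for each block $i$, let $U_i=0$ with probability $1/2$. Otherwise let $U_i$ be uniform on the signed basis vectors $\{\pm e_1,\dots,\pm e_G\}$. If $U_i=s\,e_{(\mathtt{id},l)}$, then $D_S$ contains the row $(\mathtt{id},(l,s))$. If $U_i=0$, it contains no row from block $i$.

**The receiver.** Given $U$, independently draw $X_i\in\{\pm1\}^G$ with

$$\Pr[X_i=x\mid U]=2^{-G}\left(1+\rho\langle U_i,x\rangle\right).$$

Unconditionally, the $X_i$ are independent and uniform. Independently of all this, choose a uniform $\theta\in\Theta$ and a uniform set $T=\{i_1<\dots<i_n\}$ of blocks. R holds every identity in these blocks. An identity in block $i_j$ has the feature $(j,z)$, where $z_l=\theta_jX_{i_j}(\mathtt{id},l)$. The size bounds of Problem 1.1 always hold.

**The losses.** For $\theta'\in\Theta$ let

$$f_{\theta'}\big((j,z),(l,s)\big)=\mathbf 1[\theta'_jz_l\ne s],$$

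with value $0$ on the unused label if $k$ is odd. For $k=2$ this is the error function of the classifier $(j,z)\mapsto\theta'_jz$. By construction,

$$L_{f_{\theta'}}-L_{f_\theta}=\sum_{j:\,\theta'_j\ne\theta_j}\langle U_{i_j},X_{i_j}\rangle.\tag{7}$$

Let $Z$ be the seed together with the message. The central lemma bounds the mutual information, in nats, between $\theta$ and everything R sees.

**Lemma C.2.** *For every $(\varepsilon,\gamma)$-private $B$-bit protocol,*

$$\mathrm I(\theta;D_R,Z)\le\rho^2\left(\frac{48n^2}V+2n\gamma\right).$$

*Proof of Prop. C.1 from Lemma C.2.* Choose

$$|\Theta|=\left\lfloor\min\left\{e^{n/640},\ \max\left\{2^d,1+\tfrac1{10\delta}\right\}\right\}\right\rfloor,\qquad H=\ln|\Theta|,\qquad \rho^2=\min\left\{1,\frac{VH}{1500n^2}\right\}.$$

Then $|\Theta|\ge2$ and $H\ge c\min\{n,d+\ln(1/\delta)\}$. Since $V\ge10^6n$, we have

$$\rho^2n\ge640H\qquad\text{and}\qquad\rho n\ge c\min\left\{n,\sqrt{V(d+\ln(1/\delta))}\right\}.$$

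It thus suffices to rule out a protocol with excess at most $\rho n/16$ and failure probability $\delta$. Suppose one exists.

For $\theta'\ne\theta$, the sum (7) has at least $n/4$ independent terms in $[-1,1]$, each with mean $\rho/2$. By Hoeffding's inequality it is at most $\rho n/16$ with probability at most $e^{-\rho^2n/128}\le|\Theta|^{-5}$. So with probability at least $15/16$, every other $f_{\theta'}$ has loss greater than $L_{f_\theta}+\rho n/16$.

Fix $\theta$ and datasets for which this happens. R can then recover $\theta$ with probability at least $9/10$, in one of two ways.

- If $|\Theta|\le2^d$, the class $\{f_{\theta'}:\theta'\in\Theta\}$ has dimension at most $d$. R optimizes over it and obtains $f_\theta$.
- Otherwise $|\Theta|-1\le1/(10\delta)$. Using the same message, R optimizes over every two-element subclass, each of which has dimension at most $1$. By a union bound, $f_\theta$ wins all of its comparisons with probability at least $9/10$. It is then the only function that does so.

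The overall error probability is below $1/5$. The binary entropy of $1/5$ is below $0.501$, so Fano's inequality and $H\ge\ln2$ give

$$\mathrm I(\theta;D_R,Z)\ge0.8H-0.501\ge0.07H.$$

But Lemma C.2 gives $\mathrm I(\theta;D_R,Z)\le0.032H+0.02<0.07H$, a contradiction. ∎

### C.2 Proof of Lemma C.2

**Reduction to one block.** Compare the law of $(D_R,Z)$ given $\theta$ with a reference law in which $T$, $Z$ and the feature signs are independent, and the feature signs are uniform. The reference law is invariant under flipping feature signs. So for every $\theta$, the Kullback–Leibler divergence between the two laws is $\mathrm I(X_T;Z\mid T)$. It follows that

$$\mathrm I(\theta;D_R,Z)\le\mathrm I(X_T;Z\mid T).$$

Put $Z_i=(Z,U_1,\dots,U_{i-1})$. The variables $X_1,\dots,X_{i-1}$ are generated from $U_1,\dots,U_{i-1}$ with fresh randomness. For fixed $T$, the chain rule and data processing give

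$$\mathrm I(X_T;Z)\le\sum_{i\in T}\mathrm I\big(X_i;Z,X_{T\cap[1,i)}\big)\le\sum_{i\in T}\mathrm I(X_i;Z_i).$$

Let $w^{(i)}=\mathbf E[U_i\mid Z_i]$. Given $Z_i$, the density of $X_i$ relative to the uniform law is $1+\rho\langle w^{(i)},x\rangle$. Its $\chi^2$-divergence from uniform is $\rho^2\|w^{(i)}\|_2^2$, which bounds the Kullback–Leibler divergence. Averaging over $T$ gives

$$\mathrm I(\theta;D_R,Z)\le\rho^2n\cdot\frac1N\sum_{i=1}^N\mathbf E\|w^{(i)}\|_2^2.\tag{8}$$

The $U_i$ and the seed are independent, so the chain rule also gives

$$\sum_{i=1}^N\mathrm I(U_i;Z_i)=\mathrm I(U;Z)\le B\ln2.\tag{9}$$

Fix $i$ and write $w=w^{(i)}$. Let $r(u)=\Pr[U_i=u\mid Z_i]/\Pr[U_i=u]$. Then

$$w_j=\frac{r(e_j)-r(-e_j)}{4G},\qquad\|w\|_1\le1,\qquad r(0)\le2,\qquad r(u)\le4G\le e^{\ell_0}.$$

For each setting of the other blocks, $U_i=0$ and $U_i=u\ne0$ give neighboring datasets. The other blocks are independent of $U_i$, so the two conditional laws of $Z_i$ satisfy the $(\varepsilon,\gamma)$ inequalities. Their densities relative to the law of $Z_i$ are $r(0)$ and $r(u)$. For finite $\varepsilon$ this means

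$$\mathbf E\big(r(u)-e^\varepsilon r(0)\big)_+\le\gamma,\qquad\mathbf E\big(r(0)-e^\varepsilon r(u)\big)_+\le\gamma.\tag{10}$$

**A bound that ignores the message length.** We claim that

$$\mathbf E\|w\|_2^2\le\frac{8e^\ell}G\min\{1,\ell^2\}+2\gamma.\tag{11}$$

If $\ell=\ell_0$, this follows from $\|w\|_2\le1$. So suppose $\ell=\varepsilon$.

Let $x(u)$ be the distance from $r(u)$ to the interval $[e^{-\varepsilon}r(0),e^\varepsilon r(0)]$. By (10), $\mathbf Ex(u)\le2\gamma$. Set $a=(e^\varepsilon-1)/G$. Since $r(0)\le2$,

$$|w_j|\le a+\frac{x(e_j)+x(-e_j)}{4G}.$$

Split $|w_j|$ as $\min\{|w_j|,a\}+(|w_j|-a)_+$. The first vector has entries at most $a$ and $\ell_1$-norm at most $\min\{1,Ga\}$. Its squared Euclidean norm is thus at most

$$a\min\{1,Ga\}\le\frac{4e^\varepsilon}G\min\{1,\varepsilon^2\}.$$

The second vector has entries at most $1$ and expected $\ell_1$-norm at most $\gamma$. Its expected squared norm is thus at most $\gamma$. The inequality $\|y+z\|_2^2\le2\|y\|_2^2+2\|z\|_2^2$ proves (11).

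**A bound per bit.** We claim that

$$\mathbf E\|w\|_2^2\le\frac{e^{\ell+2}}{G(1+\ell)}\,\mathrm I(U_i;Z_i)+\gamma.\tag{12}$$

Let $\Lambda=e^{\ell+2}$ and $r'=\min\{r,\Lambda\}$. Define $w'$ from $r'$ by the formula that gives $w$ from $r$.

If $\ell=\ell_0$, then $w'=w$. If $\ell=\varepsilon$, then $\Lambda\ge e^\varepsilon r(0)$, so (10) gives $\mathbf E\|w-w'\|_1\le\gamma/2$. The entries of $w-w'$ lie in $[-1,1]$. In both cases, therefore, $\mathbf E\|w-w'\|_2^2\le\gamma/2$.

Let $\varphi(z)=z\ln z-z+1\ge0$. By Taylor's formula,

$$\frac{\varphi(z)}{(z-1)^2}=\int_0^1\frac{1-y}{1+y(z-1)}\,dy,$$

which decreases in $z$. Also $\varphi(\Lambda)\ge\Lambda(1+\ell)$. So for $0\le z\le\Lambda$,

$$(z-1)^2\le\frac\Lambda{1+\ell}\,\varphi(z).$$

Since $\varphi(r'(u))\le\varphi(r(u))$, we obtain

$$\|w'\|_2^2\le\frac1{8G^2}\sum_{u\ne0}(r'(u)-1)^2\le\frac\Lambda{2G(1+\ell)}\sum_{u\ne0}\frac{\varphi(r(u))}{4G}.$$

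Finally, $\mathrm I(U_i;Z_i)=\mathbf E\sum_u\Pr[U_i=u]\,\varphi(r(u))$. So the last sum has expectation at most $\mathrm I(U_i;Z_i)$. Combining the bounds on $w'$ and $w-w'$ proves (12).

**Conclusion.** Average (11) and (12) over $i$, apply (9), and take the smaller bound. Using $e^2\ln2<8$ and (6),

$$\frac1N\sum_i\mathbf E\|w^{(i)}\|_2^2\le\frac{8e^\ell}G\min\left\{1,\ell^2,\frac B{(1+\ell)N}\right\}+2\gamma=\frac{8M}{GV}+2\gamma\le\frac{48n}V+2\gamma.$$

Substituting in (8) proves the lemma. ∎

## D Large sketches with weak privacy: Proof of Theorem 6.2(ii)

The upper bound uses the linear-system construction of Patel et al. [16]. We add a forced abort, which makes it purely private on datasets of every size.

**Lemma D.1.** *Let $Q\ge2$ be a power of two with $Q\le e^\varepsilon$ and $3N\log_2Q\le B$. Some $\varepsilon$-private $B$-bit protocol has excess at most $C\,F(M/Q)$ with probability at least $19/20-2/Q$.*

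*Proof.* The seed gives each key an independent uniform vector $v(u)\in\mathbf F_Q^{N+1}$ and value $g(u)\in\mathbf F_Q$. The *equation of $u$* is $\langle v(u),z\rangle=g(u)$.

With probability $1/Q$, S publishes $\bot$. Otherwise S secretly keeps each row independently with probability $1-1/Q$. If the kept vectors are linearly dependent, S publishes $\bot$. If they are independent, S publishes a uniform solution $z$ of their equations. This takes at most $(N+1)\log_2Q+1\le B$ bits.

**Privacy.** Fix the seed. On every dataset, the probability of $\bot$ lies in $[1/Q,1]$. The probability of $z$ on a dataset $D$ is

$$P_D(z)=(1-1/Q)\,Q^{-N-1}\sum_E(Q-1)^{|E|}Q^{-(|D|-|E|)}.$$

Here $E$ ranges over the subsets of $D$ whose vectors are independent and whose equations $z$ satisfies. This family is closed under taking subsets.

Now add a row $u$. The sets that omit $u$ contribute $P_D(z)/Q$, and those that contain $u$ contribute at most $(Q-1)P_D(z)$. So every output probability changes by a factor in $[1/Q,Q]$.

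**Accuracy.** The vectors of $D_S$ are dependent with probability at most $\sum_{j=0}^{N-1}Q^{j-N-1}\le1/Q$. Condition on a choice of $v$ for which they are independent, and on there being no forced abort.

R uses the weights $W_u=\mathbf 1[\langle v(u),z\rangle=g(u)]-1/Q$. Given the kept rows and $z$, all other keys satisfy their equations independently with probability $1/Q$. So the $W_u$ are independent, and $\mathbf EW=(1-1/Q)^2\mathbf 1_J$.

Let $A\subseteq K$ be the set of keys for which satisfying the equation disagrees with membership in $D_S$. Then $\mathbf E|A|\le M/Q$. Each $W_u$ is a constant plus or minus $\mathbf 1[u\in A]$. By (4), the Rademacher bound and Jensen's inequality,

$$\mathbf E\|W-\mathbf EW\|_{\mathcal F}\le2\,\mathbf E\|\xi\mathbf 1_A\|_{\mathcal F}\le2\min\left\{M/Q,\ C_0\sqrt{dM/Q}\right\}.$$

Markov's inequality and (3), with $\beta=(1-1/Q)^2\ge1/4$, finish the proof. ∎

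*Proof of Thm. 6.2(ii).* Here $\varepsilon>\ell_0$ and $B>c_0N\ell_0$.

**Upper bound.** Let $Q$ be the largest power of two that is at most $\min\{e^\varepsilon,2^{B/(3N)}\}$. Then $M/Q\le2\nu(1/5)$.

If $Q\ge64$, Lemma D.1 gives the claim. Otherwise $\nu(1/5)\ge M/64$. In that case Thm. 5.1 with $t=1$ has $V_1=O(M)$, so $\Delta^*=O(\min\{n,\sqrt{dM}\})=O(F(\nu(1/5)))$.

**Lower bound.** Put $\nu=\nu(1/c_0)$, which is less than $Me^{-\ell_0}=n/e$. Let $n'=\lfloor10^{-6}\nu\rfloor$. If $n'<640$, the claim is trivial for small enough $c$. Otherwise let $\ell',V'$ be the quantities of Definition 6.1 with $n'$ in place of $n$.

- If $\varepsilon\le B/(c_0N)$, then $V'\ge Me^{-\varepsilon}=\nu\ge10^6n'$.
- If $\varepsilon>B/(c_0N)$, then $\ln(eM/n')\ge\ln(M/\nu)=B/(c_0N)$. So $\ell'\ge B/(c_0N)$, and $V'\ge(n'/e)\ell'N/B\ge10^6n'$.

In both cases Prop. C.1 applies to $n'$ and gives $\Delta^*\ge c\min\{n',\sqrt{dn'}\}=\Omega(F(\nu))$. ∎
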